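# Benign Loss Landscapes Can Trap Gradient Flow Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Furman, Wäldchen, Bei and Hodgkinson recently proved that every minimum-norm local minimum of a tree tensor network (TTN) with a realizable target is global. They proposed that hard targets such as parity obstruct training through flat saddles, which delay convergence, and not through local minima, which prevent it. We show that these saddles are surrounded by spurious local minima that capture almost all nearby trajectories. On their $n$-bit parity network, at any fixed bond dimension, gradient flow from a small random perturbation of the saddle converges to a spurious local minimum with probability $1-e^{-\Omega(n)}$. This is one case of a theorem for saddles of arbitrary rank. Define the *leap* $p$ of a saddle as the number of nodes that must change before the model can correlate with the residual. In a tensor train with $N$ nodes, the probability of ever leaving the saddle is $O(Ne^{-cp})$, whatever the target. Ordinary initialization also reaches the traps. From small zero-mean Gaussian weights, a TTN with a large enough input at each node learns exactly one component of an orthogonally decomposable target and then stops forever, with probability $1-e^{-\Omega(N)}$.

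## 1 Introduction

Gradient methods can fail on a target that the model represents exactly. The standard example is parity [12, 16]. Lower bounds show that training must fail, but they do not describe the failing trajectory. It might crawl along a plateau that it would eventually leave, or it might come to rest.

Furman et al. [8] introduced tree tensor networks as a model in which this question can be studied. TTNs contain parity at linear size, yet every *minimum-norm* local minimum of a realizable problem is global. Gradient flow preserves the minimum-norm condition, and those authors offer initialization near the origin as a case where it applies. They also exhibit a saddle of order at least $n/2$ for $n$-bit parity. From this they conclude that bad local minima are not what makes such targets hard, and they conjecture that degenerate saddles are the general mechanism.

A random initialization, however small, is only *approximately* minimum norm. For this picture to describe training, the approximation must be harmless. We prove that at saddles like the parity saddle it determines the outcome. Noise of size $\sigma$ leaves unused weights in the network, and a conservation law stops gradient flow from removing them. They penalize escape by a fixed power of $\sigma$. The reward for escape carries a power of $\sigma$ that grows with the leap. When the leap is large the penalty wins, and decreasing $\sigma$ only widens its advantage.

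**Contributions.**

- **Saddles of high leap are traps.** For a minimum-norm point of any rank, we bound the probability that randomly perturbed gradient flow ever leaves (Theorem 4.2). For tensor trains the bound is $CNe^{-cp}$, with no further assumption on the target (Corollary 4.3).
- **Training on parity ends in spurious local minima.** On the network of [8], a parity of $k$ bits traps the flow with probability $1-Ce^{-ck}$, at every fixed bond dimension (Corollary 4.4). This persists for initializations arbitrarily close to the origin (Theorem 5.1).
- **Small zero-mean initialization learns only one component.** For orthogonally decomposable targets, including parity on a tensor train, stagewise learning stops permanently after its first stage (Theorem 5.2).

The theorems of [8] are unaffected, since our local minima are not minimum norm. What changes is their meaning for training:

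> The minimum-norm landscape has no bad local minima. Its hardest saddles are nevertheless limits of bad local minima, and these capture all but an exponentially small fraction of nearby trajectories, even with exact gradients and unlimited time.

## 2 Related Work

**Tensor network landscapes.** Deep linear networks have no spurious local minima [11]. Spurious minima exist for unregularized Tucker decomposition [7], [8, Appendix G] and for tensor rings [5]. The Tucker examples are the closest precedent for our mechanism: unused weights create a quadratic cost that outweighs a cubic gain. They are specially constructed points, and nothing is proved about whether training reaches them. Zhang et al. [19] give evidence that poor local minima are typically absent for matrix product states in canonical form with weakly frustrated local Hamiltonians. We study Euclidean gradient flow on unconstrained weights, with highly nonlocal residuals.

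**Small initialization.** Stagewise learning is well studied in linear networks [10, 15] and tensor factorizations [9, 14]. Kumar and Haupt [13] follow homogeneous networks from the origin to their first saddle. Yarotsky, Golikov and Gusev [18] show that a wide enough CP model learns *every* component of an orthogonally decomposable target, in an order set by the blow-up times of decoupled flows. Our proof of Theorem 5.2 also compares blow-up times, but in a TTN only the first component is ever learned.

**Provable trapping.** Du et al. [6] prove convergence to a spurious minimum with constant probability in a one-hidden-layer convolutional network. Boursier and Flammarion [4] give a dataset on which two-layer ReLU networks with small initialization converge to a spurious stationary point. Our results cover general families of realizable targets and tie the failure probability to their structure.

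**Hard targets.** Abbe, Boix-Adserà and Misiakiewicz [1] define the leap of a function through the number of new variables that must be acquired at once, and relate it to training *time*. We borrow their term for a related quantity attached to a saddle. Here it bounds the *probability* of success.

## 3 Saddles and Their Leap

A TTN is a tree $(V,E)$ with $N\ge2$ nodes and a tensor $W_u$ at each node. The tensor has one input mode of dimension $d_u\ge1$, and one bond mode of dimension $r\ge2$ for each incident edge. Contracting all bonds of $\theta=(W_u)_u$ gives $T(\theta)\in\bigotimes_u\mathbb R^{d_u}$. A *tensor train* is a TTN on a path with all $d_u\ge2$. Throughout, $b$ is an upper bound on $r$, the $d_u$ and the node degrees. Norms are Frobenius norms. We study
$$\dot\theta=-\nabla\mathcal L(\theta),\qquad \mathcal L(\theta)=\tfrac12\|T(\theta)-T^*\|^2 .$$

A point $\theta_0$ is *minimum norm* if no parameter of smaller norm represents $T_0:=T(\theta_0)$. We always assume $T_0\neq0$ and $R:=T^*-T_0\ne0$.

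**Definition 3.1 (Leap).** A set $S\subseteq V$ is *informative* at $\theta_0$ if $\langle R,T(\theta)\rangle\neq0$ for some $\theta$ that agrees with $\theta_0$ outside $S$. The *leap* of $\theta_0$ is the smallest size of an informative set.

By multilinearity, the leap $p$ is the order to which $\langle R,T(\theta)\rangle$ vanishes at $\theta_0$. Since
$$\mathcal L(\theta)-\mathcal L(\theta_0)=\tfrac12\|T(\theta)-T_0\|^2-\langle R,T(\theta)-T_0\rangle, \tag{1}$$
a point of leap $p\ge2$ is critical, and the loss falls by at most $O(\|\theta-\theta_0\|^p)$ near it. This is how the parity saddle is analyzed in [8].

**Example 3.2.** Take a tensor train with one bit per node. Suppose $T_0$ depends only on the bits in $I$, and every Fourier monomial of $R$ contains at least $p$ bits outside $I$. At a minimum-norm point the tensors outside $I$ ignore their bits, since averaging over such a bit would otherwise reduce the norm. Changing the nodes in $S$ therefore gives a function of the bits in $I\cup S$. So the leap is at least $p$, in agreement with the notion in [1].

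**Definition 3.3 (Trapping).** A trajectory is *trapped at $T_0$* if it converges to a local minimum $\theta_\infty$ of $\mathcal L$ with $T(\theta_\infty)=T_0$.

If $T^*$ is realizable, this local minimum is spurious, while $\theta_0$ itself is a saddle by [8, Theorem 4.3].

## 4 Saddles of High Leap Are Traps

The trap is assembled from independent local events, each occurring in a piece of the tree of bounded size.

**Definition 4.1 (Cell).** A *cell* with *center* $v$ is a connected set $U\subseteq V$ containing $v$ and its neighbors, such that $\prod_{u\in U'}d_u\ge r$ for every component $U'$ of $U\setminus\{v\}$.

Below, $\xi$ denotes a parameter vector with independent standard Gaussian entries.

> **Theorem 4.2.** For all $b,h$ there are $c,C>0$ with the following property. Let $\theta_0$ be a minimum-norm point of leap greater than $2h$, and fix disjoint cells with at most $h$ nodes each. Let $\mathcal S$ be a family of node sets, each containing at least $m$ centers. Suppose that every informative union of two connected sets contains a member of $\mathcal S$.
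>
> Then, with probability at least $1-C|\mathcal S|e^{-cm}$ over $\xi$, gradient flow from $\theta_0+\sigma\xi$ is trapped at $T_0$ for all sufficiently small $\sigma>0$, and its whole trajectory lies within $o(1)$ of $\theta_0$ as $\sigma\to0$. If $m\ge2$, then $\theta_0$ is a limit of local minima representing $T_0$.

The proof occupies Appendices B–D. On a path, the hypotheses reduce to the leap alone.

**Corollary 4.3.** In a tensor train, let $\theta_0$ be any minimum-norm point of leap $p$. With probability at least $1-CNe^{-cp}$, gradient flow from $\theta_0+\sigma\xi$ is trapped at $T_0$ for all sufficiently small $\sigma$. The constants depend only on $b$.

A leap of a large multiple of $\log N$ is thus enough to end training with high probability.

The *parity network* of [8] is a complete binary tree with $n/2$ leaves. Each leaf reads two bits, and the root reads the label $y$. For $\emptyset\ne I\subseteq\{1,\dots,n\}$ take the realizable target
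$$T^*(x,y)=\mathbf 1\big[y=\textstyle\bigoplus_{i\in I}x_i\big].$$
Let $\theta_0$ be their saddle, with all entries equal to $1/2$ when $r=2$, and padded with zeros when $r>2$. It represents the constant $1/2$.

**Corollary 4.4.** In the parity network, with probability at least $1-Ce^{-c|I|}$, gradient flow from $\theta_0+\sigma\xi$ converges, for all sufficiently small $\sigma$, to a spurious local minimum representing the constant $1/2$. The constants depend only on $r$.

To see the mechanism, consider parity on a train with $r=2$. Suppose the noise gives both neighbors of a node $v$ unused weights of size $\sigma$ that point toward $v$. An unused weight $x$ at $v$ is then visible in the output, and costs at least about $\sigma^4x^2$. We say that $v$ is *pinned*. With two pinned nodes, the change in loss is roughly at least
$$\sigma^4(x^2+x'^2)-\sigma^{N-2}|xx'|,$$
which is nonnegative for $N>6$ and small $\sigma$. Each cell is pinned with probability bounded below. The main work is to show that pins survive for infinite time, while the rest of the network relaxes on many different time scales.

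## 5 Does Random Initialization Find the Traps?

Section 4 starts the flow near a saddle. We now start it near the origin.

### 5.1 Initialization with a Small Mean

**Theorem 5.1.** In Theorem 4.2, suppose $T_0$ is a tensor product of one vector per node. With probability at least $1-C|\mathcal S|e^{-cm}$, there is $\kappa_0>0$ such that gradient flow from $\mu\theta_0+\sigma\xi$ is trapped at $T_0$ whenever $0<\mu\le1$ and $0<\sigma\le\kappa_0\mu$.

For the parity network with $r=2$, this initialization has independent $\mathcal N(\mu/2,\sigma^2)$ entries, and $\mu$ may be arbitrarily small.

### 5.2 Initialization with Zero Mean

A target is *orthogonally decomposable* if
$$T^*=\sum_{i=1}^q\lambda_i\bigotimes_{u\in V}z_{i,u},\qquad\lambda_i>0,$$
where $z_{1,u},\dots,z_{q,u}$ are orthonormal for each $u$. It is realizable when $q\le r$.

> **Theorem 5.2.** Let $T^*$ be orthogonally decomposable, and suppose $2\le q\le r\le d_u$ for every node $u$. With probability at least $1-Ce^{-cN}$ over $\xi$, there is an index $j$ such that, for all sufficiently small $\sigma$, gradient flow from $\sigma\xi$ converges to a spurious local minimum representing the single component $\lambda_j\bigotimes_uz_{j,u}$. The constants depend only on $b$.

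Both theorems are proved in Appendix E.

Parity on a train with one bit per node and $r=2$ is the case $q=2$. Its components are $\frac12$ and $\frac12(-1)^{x_1+\dots+x_n+y}$. By symmetry they are equally likely to be the one learned, and in either case the loss stops at $\mathcal L(0)/2$. For the bitwise XOR of $k$-bit words, with $q=r=d_u=2^k$, it stops at $(1-2^{-k})\mathcal L(0)$.

## 6 Conclusion

Furman et al. identified degenerate saddles as the geometric mark of hard TTN targets. We have shown that saddles of high leap typically stop gradient flow altogether, through local minima created by arbitrarily small imbalance. The minimum-norm landscape is therefore not a reliable guide to training from small random initialization.

Our results fix the network before sending $\sigma$ to zero, and give no effective bound on how small $\sigma$ must be. Theorem 5.2 requires an input at every node, so zero-mean initialization of the binary parity network remains open. So does the case where $r$ grows with $N$. Finally, weight decay and gradient noise break the conservation law that maintains the pins, and our theorems do not cover them.

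# Appendix

**Setup.**
- **Appendix A** fixes notation and isolates the weights that the saddle does not use.

**The trap.**
- **Appendix B** defines pins and shows that the output controls the tensor at a pinned center.
- **Appendix C** shows that two pins make the residual's contribution to the loss negligible.
- **Appendix D** shows that pins persist, and proves the results of Section 4.

**Reaching the trap.**
- **Appendix E** follows the flow from the origin and proves the results of Section 5.

## A Additional Setup

**Unfoldings and gauges.** For $e=\{u,w\}$, let $W_{u,e}$ be the unfolding of $W_u$ with bond $e$ as its column index. Let $F_{u,e}$ be the contraction of the branch on the $u$-side of $e$, unfolded in the same way. It equals $W_{u,e}$ multiplied on the left by a matrix depending on the other nodes. The unfolding of $T$ across $e$ is $T^{(e)}=F_{u,e}F_{w,e}^\top$.

A *gauge* $g\in\mathrm{GL}(r)$ at $e$ sends $(W_{u,e},W_{w,e})$ to $(W_{u,e}g,W_{w,e}g^{-\top})$ and preserves $T$. Orthogonal gauges commute with gradient flow. A superscript $0$ denotes evaluation at $\theta_0$, and $+$ denotes the pseudoinverse.

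**Dormant subspaces.** We use one fact from [8, Proposition D.2]. At a minimum-norm point, the matrices $W^0_{u,e},W^0_{w,e},F^0_{u,e},F^0_{w,e}$ have a common kernel $D_e$, of dimension $r-a_e$, where $a_e=\operatorname{rank}T_0^{(e)}$.

Call $D_e$ *dormant* and $A_e=D_e^\perp$ *active*, and let $\Pi_e$ be the orthogonal projector onto $D_e$. These splittings divide each node tensor into blocks. The *active block* is the one with all bond indices active.

**Free weights.** Let $P^0_{u,e}$ be the orthogonal projector onto the column space of $W^0_{u,e}$. Let $\mathcal Z$ be the space of parameters $Z$ whose active blocks vanish and which satisfy $P^0_{u,e}Z_{u,e}\Pi_e=0$ for all $u\in e$. Let $\pi$ be the orthogonal projection onto $\mathcal Z$. It acts separately on each node, and $\pi(\theta_0)=0$.

The constraint at $(u,e)$ involves only the block in which $e$ alone is dormant. Hence
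$$W_{u,e}\Pi_e=\pi(\theta)_{u,e}\Pi_e+P^0_{u,e}W_{u,e}\Pi_e, \tag{2}$$
and the two terms have orthogonal column spaces. For $Z\in\mathcal Z$, define an operator on $D_e$ by
$$\Gamma_{u,e}(Z)=(Z_{u,e}\Pi_e)^\top(Z_{u,e}\Pi_e).$$

**Constants.** The constants $c,C,\eta,\delta$ depend only on $b$ and $h$. In Appendices B–D, $O(\cdot)$ and $o(\cdot)$ refer to $\sigma\to0$. They may depend on the network, $T^*$, $\theta_0$ and a bound on the initial perturbation. They are uniform over the parameter points and times considered.

## B Pinned Cells

Fix a cell $U$ with center $v$ and at most $h$ nodes. For $u\in U\setminus\{v\}$, let $e(u)$ be the edge from $u$ toward $v$. Call the other edges at $u$, and all edges at $v$, *incoming* there. A *boundary* edge has exactly one endpoint in $U$. Working inward, define
$$k_f=a_f\ \text{ for boundary edges } f,\qquad k_{e(u)}=\min\Big(r,\ d_u\prod_{f\text{ incoming at }u}k_f\Big).$$
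We have $a_{e(u)}\le d_u\prod_fa_f$, so induction gives $k_e\ge a_e\geq1$. Induction and Definition 4.1 also give $k_e=r$ for every edge at $v$.

**Definition B.1 (Pin).** We say that $Z\in\mathcal Z$ *pins* the cell with margin $\eta'$ if:

1. $\operatorname{tr}\Gamma_{u,f}(Z)<\eta'$ for every boundary edge $f$ at a node $u\in U$;
2. for every $e=e(u)=\{u,w\}$, the operator $\Delta_e=\Gamma_{u,e}(Z)-\Gamma_{w,e}(Z)$ has all eigenvalues greater than $-\eta'$, and at least $k_e-a_e$ eigenvalues greater than $1-\eta'$.

These conditions are open. We will see that gradient flow can barely increase the quantities in the first, and almost conserves those in the second.

**Lemma B.2.** There is $\eta>0$ with the following property. Suppose that $\theta=\theta_0+o(1)$, that $W_{u,e}\Pi_e=O(\sigma)$ for all $u\in e$, and that $Z=\pi(\theta)/\sigma$ pins the cell with margin $2\eta$. Let $T_X$ be the output after replacing $W_v$ by an arbitrary tensor $X$. Then
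$$\|X\|=O(\sigma^{1-h}\|T_X\|).$$

*Proof.* **Step 1: linear algebra of $Z$.** Set $L_f=A_f$ on boundary edges. Working inward, for $e=e(u)$ let $\Pi^{\rm in}_u$ project orthogonally onto $\mathbb R^{d_u}\otimes\bigotimes_fL_f$, where $f$ ranges over the incoming edges. Put
$$Y_u=\Pi_u^{\rm in}Z_{u,e}\Pi_e,\qquad L_e=A_e\oplus\operatorname{row}(Y_u).$$
We claim that, for small $\eta$:

- $\dim L_f=k_f$ on all these edges;
- if $f$ is incoming at $u$, the part of $Z_u$ orthogonal to $L_f$ in mode $f$ has squared norm at most $C\eta$;
- the nonzero singular values of each $Y_u$ are at least $1/2$.

The first two claims hold on boundary edges by condition 1. Suppose they hold on the incoming edges at $u$, and let $e=e(u)=\{u,w\}$. Then $\|Y_u^\top Y_u-\Gamma_{u,e}\|\le C\eta$. Since $\Gamma_{u,e}\succeq\Delta_e$, at least $k_e-a_e$ singular values of $Y_u$ are at least $1/2$.

On the other hand, $\operatorname{rank}Y_u\le r-a_e$. The columns of $Y_u$ also lie in the range of $\Pi_u^{\rm in}$, which has dimension $d_u\prod_fk_f$, and they are orthogonal to its $a_e$-dimensional subspace $\operatorname{col}W^0_{u,e}$. So the rank is exactly $k_e-a_e$, and $\dim L_e=k_e$.

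Finally, a unit vector $x\perp L_e$ lies in $D_e$ and satisfies $Y_ux=0$. Therefore
$$x^\top\Gamma_{w,e}x=x^\top\Gamma_{u,e}x-x^\top\Delta_ex\le C\eta .$$
This completes the induction. It has at most $h$ steps, so $\eta$ can be chosen in terms of $b$ and $h$.

**Step 2: a gauge.** For each $e=\{u,w\}$, write $P^0_{u,e}W_{u,e}\Pi_e=W^0_{u,e}\beta_u$, where $\beta_u:D_e\to A_e$ is $O(\sigma)$, and define $\beta_w$ likewise. Apply the gauge $I-\beta_u+\beta_w^\top$ on every edge. This affects the desired inequality only by a bounded factor. By (2), in the splitting $A_e\oplus D_e$ of the columns, we now have
$$W_{u,e}=\big[\,W^0_{u,e}+o(1),\ \ \sigma(Z_{u,e}\Pi_e+o(1))\,\big].$$

**Step 3: inverting the branches.** For a boundary edge or an edge $e$ inside $U$, let $F_e$ be the factor of the branch not containing $v$. Let $n_e$ count the nodes of $U$ in that branch. We construct matrices $\Lambda_e=O(\sigma^{-n_e})$ with
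$$\Lambda_eF_e=\Pi_{L_e}+o(1),$$
where $\Pi_{L_e}$ is the orthogonal projector onto $L_e$. On boundary edges take $\Lambda_e=(F_e^0)^+$.

For $e=e(u)$, applying $I\otimes\bigotimes_f\Lambda_f$ to $F_e$ gives
$$\big([W^0_{u,e},\,Y_u]+o(1)\big)\operatorname{diag}(I,\sigma I).$$
By Step 1 and orthogonality of the two column spaces, $[W^0_{u,e},Y_u]^+$ is bounded. Applying it gives $(\Pi_{L_e}+o(1))\operatorname{diag}(I,\sigma I)$. Subtract an $o(1)$ multiple of the active rows from the dormant rows so that the lower-left block vanishes. Then divide the dormant rows by $\sigma$. The result is $\Pi_{L_e}+o(1)$, as required.

On edges at $v$ we have $L_e=\mathbb R^r$, so $F_e$ has a left inverse of norm $O(\sigma^{-n_e})$. The lemma follows because $T_X=(I\otimes\bigotimes_{e\ni v}F_e)X$ and $\sum_{e\ni v}n_e\le h-1$. ∎

Fix this $\eta$. Write $\|\cdot\|_U$ for the norm restricted to the nodes of $U$.

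**Lemma B.3.** There are $\delta>0$ and $Z^*\in\mathcal Z$ with $\|Z^*\|\le C$ such that every $Z\in\mathcal Z$ with $\|Z-Z^*\|_U\le\delta$ pins the cell with margin $\eta$.

*Proof.* Choose any subspaces $L_e\supseteq A_e$ of dimension $k_e$. Set $Z^*_u=0$ for $u=v$ and for $u\notin U$. For the remaining nodes, put $e=e(u)$ and $\ell_u=(2r)^{\operatorname{dist}(u,v)}$. Let $Z^*_{u,e}$ be $\ell_u$ times an isometry from $L_e\cap D_e$ into
$$\Big(\mathbb R^{d_u}\otimes\bigotimes_{f\text{ incoming}}L_f\Big)\cap(\operatorname{col}W^0_{u,e})^\perp,$$
extended by zero. This space has dimension at least $k_e-a_e$, so the isometry exists. By construction $Z^*\in\mathcal Z$.

The boundary traces vanish. For $e=e(u)=\{u,w\}$, both $\Gamma_{u,e}$ and $\Gamma_{w,e}$ are supported on $L_e\cap D_e$. There the first equals $\ell_u^2I$, and the second has norm at most $r(\ell_u/2r)^2$. So $\Delta_e\succeq I$ on this subspace, and $\Delta_e$ vanishes on its complement. Since $\|Z^*\|\le C$ and the $\Gamma$'s are quadratic, a uniform $\delta$ exists. ∎

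## C The Loss Near a Pinned Point

Assume that the leap exceeds $2h$. Call a collection of cells, each with at most $h$ nodes, *blocking* if every informative union of two connected sets contains at least two distinct centers of the collection.

In this appendix, write $T=T(\theta)$ and $\varepsilon=\|T-T_0\|$, and assume
$$\begin{gathered}\theta=\theta_0+o(1),\qquad \varepsilon=O(\sigma),\qquad W_{u,e}\Pi_e=O(\sigma)\ \text{ for all }u\in e,\\ \pi(\theta)/\sigma\text{ pins every cell of a blocking collection with margin }2\eta.\end{gathered} \tag{3}$$
Split $T^{(e)}=T_e^\parallel+T_e^\perp$, where $T_e^\parallel$ is its best approximation of rank $a_e$. Since $T_0^{(e)}$ has rank $a_e$, we have $\|T_e^\perp\|\le\varepsilon$.

**Lemma C.1.** For $e=\{u,w\}$ write $F=F_{u,e}$ and $H=F_{w,e}$. Define
$$P_e=H^\top(T_e^\parallel)^+F,\qquad Q_e=I-P_e.$$

1. $P_e$ is idempotent and $FQ_eH^\top=T_e^\perp$. The matrix $FP_e$ is obtained from $F$ by projecting its columns orthogonally onto $\operatorname{col}T_e^\parallel$. Likewise $P_eH^\top$ is obtained from $H^\top$ by projecting its rows onto $\operatorname{row}T_e^\parallel$.
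2. $Q_e-\Pi_e=O(\sigma)$, and its active–active block is $O(\sigma^2)$.
3. $\langle T_0,T_e^\perp\rangle=O(\varepsilon^3)$.

*Proof.* Part 1 follows from $FH^\top=T^{(e)}$ and the singular value decomposition.

For part 2, $(T_e^\parallel)^+$ is bounded, while $F\Pi_e$ and $H\Pi_e$ are $O(\sigma)$. So $P_e\Pi_e$ and $\Pi_eP_e$ are $O(\sigma)$. By idempotence, the active–active block $P'$ satisfies $P'(I-P')=O(\sigma^2)$. Also $P'=I+o(1)$, since $P_e$ is continuous near $\theta_0$ and equals $I-\Pi_e$ there. Hence $I-P'=O(\sigma^2)$.

For part 3, let $P_{\rm c}$ and $P_{\rm r}$ project onto the orthogonal complements of the column and row spaces of $T_e^\parallel$. Since $\|T_0^{(e)}-T_e^\parallel\|\le2\varepsilon$, both $P_{\rm c}T_0^{(e)}$ and $T_0^{(e)}P_{\rm r}$ are $O(\varepsilon)$. The identity $T_0^{(e)}=T_0^{(e)}(T_0^{(e)})^+T_0^{(e)}$ gives $P_{\rm c}T_0^{(e)}P_{\rm r}=O(\varepsilon^2)$. Now use $T_e^\perp=P_{\rm c}T_e^\perp P_{\rm r}$. ∎

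**Proposition C.2.** Under (3),
$$\langle R,T-T_0\rangle=O(\sigma\varepsilon^2),\qquad \langle R,T_e^\perp\rangle=O(\sigma\varepsilon^2)\ \text{ for every } e, \tag{4}$$
and
$$\varepsilon^2=O\Big(\sum_e\|T_e^\perp\|^2+\|\nabla\mathcal L(\theta)\|^2\Big). \tag{5}$$

*Proof.* We use gauges of the form $I+o(1)$. They change $\|\nabla\mathcal L\|$ and the conclusion of Lemma B.2 only by bounded factors.

**Step 1: separating dormant edges.** For $J\subseteq E$, let $T_J$ be the contraction with $Q_e$ inserted on the edges of $J$ and $P_e$ on all other edges. Then $T=\sum_JT_J$ and $T_e^\perp=\sum_{J\ni e}T_J$. We claim that
$$\|T_J\|\le\|T_e^\perp\|\qquad\text{for }e\in J. \tag{6}$$
Insert $Q_e$ first, which gives $T_e^\perp$. Make the other insertions in order of increasing distance from $e$. At each step the branch beyond the current edge is still unmodified. By Lemma C.1(1), the insertion acts on the current tensor as an orthogonal projection on the inputs of that branch. It cannot increase the norm, which proves (6). In particular $T_\emptyset=T_0+O(\varepsilon)$.

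Now apply the gauges $g_e=P_e(I-\Pi_e)+Q_e\Pi_e=I+O(\sigma)$. They satisfy $g_e^{-1}Q_eg_e=\Pi_e$. Afterward, $T_J$ is the contraction with the edges of $J$ restricted to $D_e$ and the others to $A_e$. All non-active blocks are still $O(\sigma)$.

**Step 2: the active blocks.** These form a network with bond spaces $A_e$ that represents $T_\emptyset$ and lies within $o(1)$ of $\theta_0$. We fix its gauge in the usual way for tensors of fixed rank (cf. [17]).

Root the tree, and let $F_e,H_e$ be the factors of this network below and above $e$. Gauge each $A_e$ by $((F_e^0)^+F_e)^{-1}=I+o(1)$, so that $(F_e^0)^+F_e=I$. Then
$$H_e^\top=(F_e^0)^+T_\emptyset^{(e)}=H_e^{0\top}+O(\varepsilon),\qquad F_e=T_\emptyset^{(e)}(H_e^\top)^+=F_e^0+O(\varepsilon).$$
Each active block is recovered from the factor of its subtree, or from $T_\emptyset$ at the root, by applying $(F_f^0)^+$ for each child edge $f$. So the active blocks are $W_u^0+\delta W_u$ with $\delta W_u=O(\varepsilon)$. The tensors $T_J$ are unchanged.

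**Step 3: expansion in clusters.** A *cluster* is a nonempty connected set $K\subseteq V$. If $K=\{u\}$, assign the tensor $X_u=\delta W_u$ to its node. If $|K|\ge2$, assign to each $u\in K$ the block $X_u$ of $W_u$ that is dormant exactly on the edges inside $K$.

In either case the contraction of the assigned tensors over $K$ is $O(\varepsilon)$. For singletons this is Step 2. For $|K|\ge2$, attaching the active branches outside $K$ produces $T_J$, where $J$ is the edge set of $K$. Those branches have bounded left inverses, so (6) gives the bound.

For a family $\mathcal K$ of disjoint clusters, let $T[\mathcal K]$ be the contraction that uses the assigned tensors on $\bigcup\mathcal K$ and $W_u^0$ elsewhere. Multilinearity gives
$$T-T_0=\sum_{\mathcal K\neq\emptyset}T[\mathcal K],\qquad T[\mathcal K]=O(\varepsilon^{|\mathcal K|}).$$
Moreover, $T_e^\perp$ is the subsum over families in which $e$ lies inside a cluster.

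We claim that every term satisfies
$$\langle R,T[\mathcal K]\rangle=O(\sigma\varepsilon^2). \tag{7}$$
For $|\mathcal K|\ge3$ this follows from $\varepsilon=O(\sigma)$. Otherwise $S=\bigcup\mathcal K$ is a union of two connected sets. If $S$ is not informative, the inner product is zero. If it is informative, then $|S|\ge2h+1$ and $S$ contains two pinned centers.

At a pinned center $v$ we have $X_v=O(\sigma^{1-h}\varepsilon)$. This is clear if $X_v=\delta W_v$. Otherwise $X_v$ is a block of $W_{v,e}\Pi_e$ for some $e$. Replacing $W_{v,e}$ by $W_{v,e}\Pi_e$ produces the output $T_e^\perp$, so Lemma B.2 gives the bound. All other $X_u$ are $O(\sigma)$. Thus
$$T[\mathcal K]=O\big(\sigma^{|S|-2}\sigma^{2-2h}\varepsilon^2\big)=O(\sigma\varepsilon^2).$$
This proves (7), and hence (4).

**Step 4: the error bound.** Let $T'$ be the derivative of $T$ at the gauged point in the direction $(\delta W_u)_u$. It is the sum of the $T[\mathcal K]$, each weighted by its number of singleton clusters. Therefore
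$$T'=T_\emptyset-T_0+O(\varepsilon^2),\qquad\langle R,T'\rangle=O(\sigma\varepsilon^2).$$
The chain rule gives $\langle T-T^*,T'\rangle=O(\varepsilon\|\nabla\mathcal L\|)$. Using (6) and $T-T_0=(T-T^*)+R$, we obtain
$$\begin{aligned}\varepsilon^2&=\langle T-T_0,T-T_\emptyset\rangle+\langle T-T_0,T'\rangle+O(\varepsilon^3)\\&=O\Big(\varepsilon\sum_e\|T_e^\perp\|+\varepsilon\|\nabla\mathcal L\|+\sigma\varepsilon^2\Big).\end{aligned}$$
Absorbing the last term proves (5). ∎

## D Gradient Flow Never Leaves

### D.1 Persistence of Pins

**Proposition D.1.** Let $\theta_0$ be minimum norm with leap greater than $2h$, and fix $M\geq1$. The following holds for all sufficiently small $\sigma$. If $\|\zeta\|\le M$ and $\pi(\zeta)$ pins every cell of a blocking collection with margin $\eta$, then gradient flow from $\theta_0+\sigma\zeta$ is trapped at $T_0$ and has length $o(1)$.

*Proof.* Write $\mathcal L_0=\mathcal L(\theta_0)$. Since $\mathcal L$ is analytic, the Łojasiewicz gradient inequality (see [2]) provides $c_0>0$ and $\gamma\in(0,1/2]$ such that, near $\theta_0$,
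$$\|\nabla\mathcal L\|\ge c_0|\mathcal L-\mathcal L_0|^{1-\gamma}. \tag{8}$$

Put $\varphi_{u,e}=\|W_{u,e}\Pi_e\|^2$. Choose $M_1$, depending on $M$ and $\theta_0$, so that initially $\varepsilon\le M_1\sigma$ and $\varphi_{u,e}\le M_1\sigma^2$. Let $\Omega$ be the open set on which
$$\|\theta-\theta_0\|<\sigma^\gamma,\qquad\varepsilon<2M_1\sigma,\qquad\varphi_{u,e}<2M_1\sigma^2\ \text{ for all }u\in e,$$
and $\pi(\theta)/\sigma$ pins the given cells with margin $2\eta$. Condition (3) holds on $\Omega$. By (1) and (4),
$$\mathcal L-\mathcal L_0=\tfrac12\varepsilon^2(1+O(\sigma))\ge0\qquad\text{on }\Omega. \tag{9}$$
Consider the flow up to any finite time before it first leaves $\Omega$. We show that each defining inequality holds with slack independent of that time.

**Distance and error.** The loss decreases, so (9) gives $\varepsilon\le(1+o(1))M_1\sigma$ and $\int\|\nabla\mathcal L\|^2dt=O(\sigma^2)$. While $\mathcal L>\mathcal L_0$, inequality (8) gives
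$$-\tfrac d{dt}(\mathcal L-\mathcal L_0)^\gamma\ge c_0\gamma\|\nabla\mathcal L\|.$$
A point of $\Omega$ with $\mathcal L=\mathcal L_0$ is stationary by (9). Hence
$$\int\|\nabla\mathcal L\|\,dt=O(\sigma^{2\gamma}),\qquad\|\theta-\theta_0\|=o(\sigma^\gamma). \tag{10}$$

**Dormant mass.** For $e=\{u,w\}$, put $G_{u,e}=W_{u,e}^\top W_{u,e}$ and $\Xi=F_{u,e}^\top(T-T^*)^{(e)}F_{w,e}$. The chain rule gives
$$\Xi=W_{u,e}^\top\nabla_{W_{u,e}}\mathcal L=(\nabla_{W_{w,e}}\mathcal L)^\top W_{w,e},\qquad\dot G_{u,e}=\dot G_{w,e}=-\Xi-\Xi^\top. \tag{11}$$
The equality of the two derivatives is the conservation law of [3, 8]. The two expressions for $\Xi$ show that
$$\Xi=O(\|\nabla\mathcal L\|),\qquad\Pi_e\Xi,\ \Xi\Pi_e=O(\sigma\|\nabla\mathcal L\|). \tag{12}$$
Together with Lemma C.1(2), this gives $\langle\Xi,Q_e-\Pi_e\rangle=O(\sigma^2\|\nabla\mathcal L\|)$. Lemma C.1 and (4) also give
$$\langle\Xi,Q_e\rangle=\langle T-T_0-R,\,T_e^\perp\rangle=\|T_e^\perp\|^2+O(\sigma\varepsilon^2).$$
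Since $\dot\varphi_{u,e}=-2\langle\Xi,\Pi_e\rangle$, we obtain
$$\dot\varphi_{u,e}=-2\|T_e^\perp\|^2+O(\sigma\varepsilon^2)+O(\sigma^2\|\nabla\mathcal L\|). \tag{13}$$

Integrate (13), using $\varphi_{u,e}\ge0$ and (10). This yields $\int\|T_e^\perp\|^2dt=O(\sigma^2+\sigma\int\varepsilon^2dt)$. Substitute into the integral of (5) and absorb the last term:
$$\int\varepsilon^2dt=O(\sigma^2). \tag{14}$$
Integrating (13) once more, we find
$$\varphi_{u,e}(t)\le\varphi_{u,e}(0)+o(\sigma^2). \tag{15}$$

**Pins.** By (10)–(12), $G_{u,e}\Pi_e$ changes by $o(\sigma)$. Its active rows equal $W_{u,e}^{0\top}W_{u,e}\Pi_e+o(\sigma)$. So $P^0_{u,e}W_{u,e}\Pi_e$ also changes by $o(\sigma)$. By (2),
$$\sigma^2\,\Gamma_{u,e}(\pi(\theta)/\sigma)=\Pi_eG_{u,e}\Pi_e-(P^0_{u,e}W_{u,e}\Pi_e)^\top(P^0_{u,e}W_{u,e}\Pi_e),$$
and the last term changes by $o(\sigma^2)$. By (15), each $\operatorname{tr}\Gamma_{u,e}$ increases by at most $o(1)$. By (11), each $\Delta_e$ changes by $o(1)$. The cells therefore remain pinned with margin $\eta+o(1)$.

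**Conclusion.** The flow stays in a compact subset of $\Omega$ for all time. By (10) it converges to some $\theta_\infty\in\Omega$, and (14) forces $T(\theta_\infty)=T_0$. By (9), $\theta_\infty$ minimizes $\mathcal L$ on the open set $\Omega$. ∎

**Remark D.2 (Gradient descent).** Fix an initialization whose flow converges to such a $\theta_\infty$. Gradient descent from it is also trapped, for every sufficiently small step size. Indeed, it approximates the flow on bounded time intervals, so it comes arbitrarily close to $\theta_\infty$. From there the argument of [2] applies. The descent inequality and (8) give
$$(\mathcal L(\theta_k)-\mathcal L_0)^\gamma-(\mathcal L(\theta_{k+1})-\mathcal L_0)^\gamma\ge\tfrac12c_0\gamma\|\theta_{k+1}-\theta_k\|.$$
The iterates thus converge to a critical point in $\Omega$. By (8) and (9), it is a local minimum representing $T_0$.

### D.2 Proofs of the Results in Section 4

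*Proof of Theorem 4.2.* Call a cell *good* if $\|\pi(\xi)-Z^*\|_U\le\delta/2$, with $Z^*$ from Lemma B.3. The restriction of $\pi(\xi)$ to $U$ is a standard Gaussian in a space of dimension at most $C$, and $\|Z^*\|\le C$. So each cell is good with probability at least some $p_0=p_0(b,h)\in(0,1)$. Disjoint cells are good independently.

A given member of $\mathcal S$ contains fewer than two good centers with probability at most $(1+m)(1-p_0)^{m-1}\le Ce^{-cm}$. Outside the union of these events, the good cells form a blocking collection, and Proposition D.1 applies.

If $m\ge2$, choose any $\xi$ for which all cells are good and let $\sigma\to0$. The resulting local minima converge to $\theta_0$. ∎

*Proof of Corollary 4.3.* Let $h=2\lceil\log_2r\rceil+1$. Divide the path into consecutive blocks of $h$ nodes, discarding a remainder. Each block is a cell centered at its middle node. Let $\mathcal S$ consist of the intervals with $\lceil p/2\rceil$ nodes. There are at most $N$ of them, and each contains at least $p/(2h)-2$ centers. Every informative union of two intervals contains one. Apply Theorem 4.2. For $p\le2h$ the claim is vacuous after increasing $C$. ∎

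*Proof of Corollary 4.4.* Every parameter satisfies $\|T(\theta)\|\le\prod_u\|W_u\|$. At $\theta_0$ equality holds and all node norms are equal, so $\theta_0$ is minimum norm by AM–GM.

The residual is $R=\frac12(-1)^{y+\sum_{i\in I}x_i}$. An unchanged leaf ignores its bits. Hence every informative set contains the set $S_I$ of leaves reading a bit of $I$, and the leap is at least $|I|/2$.

Choose the least $j\ge1$ with $4^{2^j-1}\ge r$. A complete subtree with $2^j$ leaves is a cell centered at any of its leaves. At least $|I|/2^{j+1}$ of these disjoint subtrees meet $S_I$, and we center them there. Apply Theorem 4.2 with $h=2^{j+1}-1$ and $\mathcal S=\{S_I\}$. Bounded values of $|I|$ are absorbed into $C$. ∎

### D.3 The Role of the Assumptions

**Leap cannot be replaced by saddle order on general trees.** Deep linear networks have saddles of high order but no spurious local minima [10, 11]. Their leap is at most two, since changing the first and last layers produces any rank-one matrix.

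**The perturbation must be unbalanced.** For a realizable target, a trajectory that starts exactly minimum norm cannot be trapped [8, Proposition 4.2 and Theorem 4.3].

## E From the Origin to the Saddle

### E.1 Following the Ray

**Lemma E.1.** Let $\theta_0$ be minimum norm with leap at least three, and let $T_0$ be a tensor product of one vector per node. For every $M\ge1$ and $\delta'>0$ there are $M',\kappa_0>0$ with the following property. If $\|\zeta\|\le M$, $0<\mu\le1$ and $0<\sigma\le\kappa_0\mu$, then gradient flow from $\mu\theta_0+\sigma\zeta$ passes through an orthogonal gauge transform of a point $\theta_0+\sigma\zeta'$ with
$$\|\zeta'\|\le M',\qquad\|\pi(\zeta')-\pi(\zeta)\|\le\delta'.$$

*Proof.* Implied constants here are independent of $\mu$ and $\sigma$. Each $W_u^0$ is a product of vectors, and minimality makes their norms equal. By rescaling parameters, target and time, assume that these norms are one.

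For a perturbation $\psi$, write its active block at $u$ as $c_uW_u^0+\psi_u^\perp$, with $\psi_u^\perp\perp W_u^0$. For $e=\{u,w\}$, identify $P^0_{u,e}\psi_{u,e}\Pi_e$ with the vector $x_{u,e}\in D_e$ that replaces the active unit vector of $e$ in $W_u^0$. The remaining coordinates are $\pi(\psi)$.

Let $\mathfrak m$ consist of the skew-symmetric gauge generators that exchange active and dormant directions. The *tangent space* $\mathbb R\theta_0\oplus\mathfrak m\theta_0$ consists of the perturbations with all $c_u$ equal, $x_{u,e}=x_{w,e}$, and all other coordinates zero. Its orthogonal complement, the *normal space*, is given by $\sum c_u=0$ and $x_{u,e}=-x_{w,e}$. It contains $\mathcal Z$.

By homogeneity and the leap assumption, $R$ contributes nothing to the gradient or Hessian at $s\theta_0$. The gradient there is $-s^{N-1}(1-s^N)\theta_0$. The Hessian $\mathcal H_s$ has quadratic form
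$$s^{2N-2}\Big[\big(\textstyle\sum c_u\big)^2+\sum\|\psi_u^\perp\|^2\Big]-(1-s^N)s^{N-2}\Big[\big(\sum c_u\big)^2-\sum c_u^2+2\sum_e\langle x_{u,e},x_{w,e}\rangle\Big].$$
For $0<s\le1$, it preserves the normal space, is positive semidefinite there, and annihilates $\mathcal Z$.

Write the flow as $\theta=g\cdot(s\theta_0+\psi)$, with $\psi$ normal and $g$ an orthogonal gauge satisfying $\omega=g^{-1}\dot g\in\mathfrak m$. The inverse function theorem, applied after dividing by $\mu$, provides initial coordinates with
$$s=\mu+O(\sigma),\qquad\|\psi\|\le2M\sigma,\qquad\pi(\psi)=\sigma\pi(\zeta)+O(\kappa_0\sigma).$$
If initially $s\ge1-\sigma$, then $|s-1|=O(\sigma)$ and we are done.

Otherwise, Taylor expansion of the gradient gives
$$\dot s\,\theta_0+\omega(s\theta_0+\psi)+\dot\psi=s^{N-1}(1-s^N)\theta_0-\mathcal H_s\psi+O(s^{N-3}\|\psi\|^2).$$
While $\|\psi\|/s$ is small, the tangent part of this equation determines $\dot s$ and $\omega$, and gives $s\|\omega\|=O(s^{N-3}\|\psi\|^2)$. Hence
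$$\dot s=s^{N-1}(1-s^N)+O(s^{N-3}\|\psi\|^2),\qquad\dot\psi=-\mathcal H_s\psi+O(s^{N-3}\|\psi\|^2).$$
Suppose $\|\psi\|\le3M\sigma$ and $\mu/2\le s\le1-\sigma$. For small $\kappa_0$ we then have $\dot s\ge\frac12s^{N-1}(1-s)$, and so
$$\int s^{N-3}\|\psi\|^2dt=O\Big(\sigma^2\int_{\mu/2}^{1-\sigma}\frac{ds}{s^2(1-s)}\Big)=O\big(\sigma\kappa_0\log(1/\kappa_0)\big).$$
This bounds both the increase of $\|\psi\|$ and the change of $\pi(\psi)$. For small $\kappa_0$, the bound $\|\psi\|\le3M\sigma$ therefore persists until $s=1-\sigma$. At that time take $\zeta'=\psi/\sigma-\theta_0$. ∎

*Proof of Theorem 5.1.* Use the event from the proof of Theorem 4.2, and apply Lemma E.1 with $\delta'=\delta/2$. By Lemma B.3, $\pi(\zeta')$ pins every good cell with margin $\eta$. Proposition D.1 applies after decreasing $\kappa_0$. ∎

### E.2 The Flow of One Component

Let $B=(B_u)_u$ be a network with bond modes only, and let $\alpha(B)$ be its scalar contraction. Assume $N\ge3$, and consider the flow $\dot B=\nabla\alpha(B)$. It preserves Lebesgue measure, because $\alpha$ is affine in each coordinate. By multilinearity,
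$$\|B_u(t)\|^2=m_u+\tau(t),\qquad m_u=\|B_u(0)\|^2,\quad\tau(t)=2\int_0^t\alpha\,dt' . \tag{16}$$

**Lemma E.2.** For almost every $B(0)$, the flow blows up at a finite time $t_\infty$, and $\tau$ takes each positive value exactly once. Whenever $\tau>0$, there are unit vectors $x_e\in\mathbb R^r$ such that $X_u=\bigotimes_{e\ni u}x_e$ satisfies
$$\sum_u\|B_u-\sqrt\tau X_u\|^2\le\|B(0)\|^2. \tag{17}$$
Moreover, fix $\kappa,C_0>0$, and let $t_\kappa$ be the time at which $\tau=\kappa$. If $\|B(0)\|^2\le C_0N$ and $N$ is large, then
$$t_\infty-t_\kappa\le e^{-c'N}t_\infty. \tag{18}$$
Here $c'>0$ and the threshold for $N$ depend only on $\kappa$ and $C_0$.

*Proof.* We have $\dot\alpha=\|\nabla\alpha\|^2$. Fix a ball centered at zero, and let $\mathcal B$ be the set of its points from which $\alpha$ never becomes positive. By (16), the time-one map $\Phi$ sends $\mathcal B$ into itself. It preserves volume, so $\int_{\mathcal B}\alpha\circ\Phi=\int_{\mathcal B}\alpha$. But $\alpha\circ\Phi>\alpha$ outside the null set of critical points. Thus $\mathcal B$ is null, and $\alpha$ becomes positive for almost every initialization. Until it does, $\tau\le0$.

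Once $\alpha>0$, use $\tau$ as time. Root the tree, and let $y_u$ be the contraction of the subtree at $u$, so that $y_u=\alpha$ at the root. Put
$$\rho_u=\|y_u\|\Big/\prod_{w\text{ child of }u}\|y_w\|,\qquad\text{so that}\quad\prod_u\rho_u=\alpha .$$
The gradient $\nabla_{B_u}\alpha$ is the tensor product of the children's $y_w$ with a vector $y_u'$ satisfying $\langle y_u,y_u'\rangle=\alpha$. Thus $\|\nabla_{B_u}\alpha\|\ge\alpha/\rho_u$. By AM–GM,
$$\frac{d\log\alpha}{d\tau}\ge\frac12\sum_u\rho_u^{-2}\ge\frac N2\alpha^{-2/N}. \tag{19}$$
So $d\alpha^{2/N}/d\tau\ge1$, and $\alpha\ge\tau^{N/2}$ for $\tau>0$. Since $\dot\tau=2\alpha$, the flow blows up in finite time.

On the edge above $u$, take $x_e=y_u/\|y_u\|$. Then $\langle B_u,X_u\rangle=\rho_u$, and $\sum\rho_u\ge N\alpha^{1/N}\ge N\sqrt\tau$. Consequently
$$\sum_u\|B_u-\sqrt\tau X_u\|^2=\sum_um_u+2N\tau-2\sqrt\tau\sum_u\rho_u\le\sum_um_u,$$
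which is (17).

Since $\rho_u^2\le m_u+\tau$, inequality (19) also shows that $\alpha/\prod_u(m_u+\tau)^{1/2}$ is nondecreasing. Use $dt=d\tau/(2\alpha)$, and compare with the time spent in $0<\tau<\kappa/2$:
$$\frac{t_\infty-t_\kappa}{t_\infty}\le\frac2\kappa\int_\kappa^\infty\prod_u\Big(\frac{m_u+\kappa/2}{m_u+\tau}\Big)^{1/2}d\tau\le\frac2\kappa\int_\kappa^\infty\Big(\frac{2C_0+\kappa/2}{2C_0+\tau}\Big)^{N/4}d\tau .$$
The last step holds because at least half of the $m_u$ are at most $2C_0$. The final integral is exponentially small in $N$, which proves (18). ∎

### E.3 Proof of Theorem 5.2

We may assume that $N$ is large in terms of $b$. Set $h=b+1$. Since $d_u\ge r$, each node together with its neighbors forms a cell.

**Decoupling.** Let $B^i_u$ be the contraction of $W_u$ with $z_{i,u}$ in its input mode. Then $\langle T,T^*\rangle=\sum_i\lambda_i\alpha(B^i)$. The rescaled trajectory $\vartheta(t)=\theta(\sigma^{2-N}t)/\sigma$ starts at $\xi$ and solves
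$$\dot\vartheta=\nabla\langle T(\vartheta),T^*\rangle-\tfrac12\sigma^N\nabla\|T(\vartheta)\|^2 .$$
In the *limiting flow* $\sigma=0$, the slices follow the independent equations $\dot B^i=\lambda_i\nabla\alpha(B^i)$, and all other coordinates are constant. Write $\tau_i$ for the common increase of the squared norms in slice $i$, and $s_i=t_\infty(B^i(0))/\lambda_i$ for its blow-up time.

**One component wins.** Choose $C_0=C_0(b)$ so that $\|\xi\|^2\le C_0N$ with probability at least $1-e^{-N}$. Let $\kappa=\kappa(b)>0$ be a constant to be fixed below.

By homogeneity,
$$\log t_\infty(B)=(2-N)\log\|B\|+\log t_\infty(B/\|B\|).$$
For Gaussian $B$ the two terms are independent. The density of $\log\|B\|$ is at most $C\sqrt N$, since the dimension is at most $CN$. So the independent variables $\log s_i$ have densities bounded by $C$. With probability at least $1-Ce^{-c'N}$, all their pairwise distances exceed $2e^{-c'N}$.

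Let $j$ minimize $s_j$. By (18), outside an event of probability $Ce^{-cN}$,
$$\|\xi\|^2\le C_0N,\qquad\tau_i(t)\le\kappa\quad\text{for all }i\ne j\text{ and }t<s_j . \tag{20}$$

**The saddle selected by the winner.** Fix an index $j$ and a number $\bar\tau>0$. Condition on $B^j(0)$, with $\|B^j(0)\|^2\le C_0N$. This determines the time $\bar t<s_j$ at which $\tau_j=\bar\tau$, and the tensors $X_u$ of Lemma E.2 at that time. Define $\theta_0$ by
$$W_u^0=\lambda_j^{1/N}z_{j,u}\otimes X_u .$$
It represents the $j$th component, and is minimum norm by the AM–GM argument in the proof of Corollary 4.4. If any node is left unchanged, the output is orthogonal to all the other components. So $V$ is the only informative set, the leap is $N$, and any two disjoint cells are blocking.

The limiting flow at time $\bar t$ has the form
$$\sqrt{\bar\tau}\,\lambda_j^{-1/N}\theta_0+\zeta^{\rm win}+\zeta^{\rm rest}.$$
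Here $\zeta^{\rm win}$ lies in slice $j$ and has squared norm at most $C_0N$ by (17). The vector $\zeta^{\rm rest}$ collects all other coordinates.

Since degrees are bounded, we can choose at least $cN$ disjoint closed neighborhoods $U$ on which $\|\zeta^{\rm win}\|_U\le C_1$, where $C_1=C_1(b)$. Put $\nu=8C_1/\delta$. For each such cell, the tensor $Z^*$ of Lemma B.3 is orthogonal to $z_{j,u}$ in every input mode. It therefore lies in the coordinates of $\zeta^{\rm rest}$. Call the cell *good* if
$$\|\zeta^{\rm rest}-\nu Z^*\|_U\le C_1.$$
On a good cell, $\zeta=(\zeta^{\rm win}+\zeta^{\rm rest})/\nu$ satisfies $\|\pi(\zeta)-Z^*\|_U\le\delta/4$.

**The other coordinates supply the pins.** If $\zeta^{\rm rest}$ were a standard Gaussian, the probability of fewer than two good cells would be at most $Ce^{-c_1N}$. Here $c_1=c_1(b)>0$ does not depend on $\kappa$ or $\bar\tau$.

In fact $\zeta^{\rm rest}$ is the image of a standard Gaussian under an injective, volume-preserving flow, run for the fixed time $\bar t$. On the event that $\tau_i(\bar t)\le\kappa$ for all $i\ne j$, its squared norm has grown by at most $q\kappa N$, by (16). By change of variables, its density restricted to this event is at most $e^{q\kappa N/2}$ times the Gaussian density.

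Choose $\kappa=c_1/b$, and recall that $q\le b$. The probability that $j$ wins, (20) holds, and fewer than two cells are good is then at most $Ce^{-c_1N/2}$. Sum over $j$. For every fixed $\bar\tau$, with probability at least $1-Ce^{-cN}$, condition (20) holds and there are two good cells.

**Entering the trap.** On this event $\|\zeta\|\le C\sqrt N$, independently of $\bar\tau$. By continuous dependence of solutions on $\sigma$, the true flow at time $\sigma^{2-N}\bar t$ equals
$$\mu\theta_0+\sigma'(\zeta+o(1)),\qquad\mu=\sigma\sqrt{\bar\tau}\,\lambda_j^{-1/N},\quad\sigma'=\nu\sigma .$$
For each $j$, the possible points $\theta_0$ differ only by orthogonal gauges. Lemma E.1, with $M=C\sqrt N+1$ and $\delta'=\delta/2$, therefore provides one $\kappa_0$ valid for all of them. Fix $\bar\tau$ in advance so large that
$$\sigma'/\mu=\nu\lambda_j^{1/N}/\sqrt{\bar\tau}\le\kappa_0\qquad\text{for every }j.$$

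For all sufficiently small $\sigma$, the flow then reaches an orthogonal gauge transform of $\theta_0+\sigma'\zeta'$, where $\|\zeta'\|\le M'$ and $\|\pi(\zeta')-Z^*\|_U\le\delta$ on both good cells. By Lemma B.3 and Proposition D.1, it is trapped at the $j$th component. The target is realizable and $q\ge2$, so this local minimum is spurious. ∎
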